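# When Traded Experience Can Be Forged: The Stakes Needed for Exploration in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A market for bandit experience pays agents for the rewards they report. However, an agent who has seen the existing data can exploit in private and sell a simulated exploration sample. We determine how much money must be at stake to prevent this when neither pulls nor rewards can ever be verified. Consider $T$ pulls of Bernoulli arms with Beta priors, payments bounded by $b$, and reports published at least every $\omega$ pulls. We prove that no honest market can have an arm $a$ pulled once its posterior mean trails that of an arm $j$ by more than $8b\sqrt{\omega\ln T}/n_a+\sqrt{b/n_j}$, where $n_a,n_j$ are the sample counts. Thus the square-root confidence width that money can buy belongs to the rival arm. We also design a market that attains both terms, up to logarithmic factors, for a fixed number of arms. After a polylogarithmic start-up, the least stake that permits $\widetilde O(\sqrt T)$ regret is $\Theta(\log T)$ when all arms are new. It is $\widetilde\Theta(1+(H/\omega)^{1/3})$ when one arm has a head start of $H$ samples, and $\widetilde\Theta(\sqrt{T/\omega})$ when one arm is known.**

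***Index Terms*—Multi-agent multi-armed bandits, experience transaction, data forgery, incentivized exploration, peer prediction.**

## I. Introduction

In a Multi-Armed Bandit (MAB) problem, a learner must sometimes pull an arm that currently looks inferior. The Upper Confidence Bound (UCB) rule [2] does so while the arm's deficit is within a width of order $\sqrt{\log T/n_a}$. When many agents face the same arms, everyone benefits from this exploration, but only the explorer pays for it. Gao et al. [1] therefore proposed a transaction-based framework, in which agents with limited budgets both buy and sell experience and feed their purchases into a UCB index called T-UCB.

That framework takes the seller's word for what she observed. Other models of paid or shared exploration likewise assume observable or verifiable pulls and rewards [3]–[5]. The assumption matters most when sellers are also buyers, because purchased data is what a forger needs. An agent who knows that an arm has succeeded in 41% of many trials can pull a better arm, toss a coin of bias $0.41$, and sell the outcome.

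Without verification, a report can only be compared with other reports. Peer prediction can induce honesty in this way if payments may be scaled up freely [6]. In a bandit, however, checking an explorer requires further pulls of the same inferior arm. Those checkers are also tempted to forge, and their budgets are bounded too. We ask how much exploration such a market can sustain.

The contributions are as follows.

1. We prove a limit on exploration that holds for every payment rule and every honest market (Theorem 2). The proof examines the last explorer who would exceed the limit.
2. We design a market based on *audit chains* (Theorem 1). Exploiting agents sample the leading arms until their ratings happen to dip. Checkers are then hired at a smaller deficit than the explorers they check, so the recursion ends.
3. We obtain matching bounds on the stake needed for near-optimal regret (Theorem 3 and Corollary 1). With verification, a stake of $1$ implements every algorithm. Without it, the answer ranges from $\log T$ to $\sqrt T$ for fixed $\omega$, and it increases with prior knowledge about an incumbent arm.

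Section II gives the model and Section III the market. Section IV proves the lower bounds. Section V discusses related work, and Section VI concludes.

## II. Preliminaries

### A. Market Model

There are $K\ge2$ Bernoulli arms with means $\theta_a$, and $T\ge2$ risk-neutral agents who each pull once. The agents share independent priors on the arms. Arm 1 has prior $\mathrm{Beta}(H/2,H/2)$, where the even integer $H\ge2$ is its *head start*. All other priors are uniform. We also allow $H=\infty$, meaning that $\theta_1=1/2$ is known.

Traded experience is kept in a public *ledger*, so sellers know what buyers know. The *count* $n_a$ is the number of reports on $a$ plus its prior weight ($H$ for arm 1, and $2$ otherwise). The *rating* $m_a$ is the posterior mean when reports are believed. A report $x\in\{0,1\}$ gives the update

$$m_a\leftarrow m_a+\frac{x-m_a}{n_a+1},\qquad n_a\leftarrow n_a+1. \tag{1}$$

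Under the prior, a rating updated with genuine samples is a martingale. The *gap* of $a$ is $g_a=\max_jm_j-m_a$. An arm with gap zero is a *leader*.

Let $\omega\ge2$ be the trading frequency. Each period has three steps.

1. Using the ledger and public coins, the market takes between $1$ and $\omega$ new agents, assigns each an arm, and designates some of them as *sellers*.
2. Each agent privately pulls any arm she likes and keeps its reward.
3. Each seller reports a bit as the reward of her assigned arm. These reports are published together.

The ledger records assignments, coins and reports. At the end, each agent receives a possibly negative payment, which may be any function of the final ledger. Her utility is her reward plus her payment.

### B. Problem Formalization

A market is *honest* if, at every reachable ledger, pulling the assigned arm and reporting truthfully is a best response when all other agents do so. It has *stake $b$ after start-up $T_0$* if every agent after the first $T_0$ has a payment in $[-b,b]$.

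We evaluate honest play on interior instances consistent with the head start:

$$\Theta_H=\{\theta\in[1/4,3/4]^K:\ |\theta_1-1/2|\le H^{-1/2}\},$$

$$R=\sup_{\theta\in\Theta_H}\mathbb E_\theta\sum_{t=1}^T(\theta^*-\theta_{a_t}).$$

Here $\theta^*=\max_a\theta_a$, and $a_t$ is the arm of agent $t$. The goal is to find the least stake for which an honest market has $R=\widetilde O(\sqrt T)$. A tilde hides powers of $\log T$.

## III. Solution

### A. Arm-pulling Stage

The market runs successive elimination [7] with doubling target counts $\nu$. Put $L=\ln(KT)$ and $n_0=\lceil C_2(K^2+L)\rceil$. The absolute constant $C_1$ is chosen large, and then $C_2,C_3$ are chosen sufficiently large in terms of $C_1$.

A parameter $J$ controls the stake. We consider two cases.

- **Finite head start, $H\le T/(16K)$.** Set $\nu_{\max}=T/(16K)$ and
$$J=C_3\big(K^2L+(K^2L^2H/\omega)^{1/3}\big).$$
- **Known arm, $H=\infty$.** Take any $J\ge\sqrt L$ and set $\nu_{\max}=\min\{T/(16K),\,J^2\omega/L\}$.

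In epoch $\nu$, let $G=12\sqrt{L/\nu}$. An arm *passes the test* if $g_a\le G$ and $m_a\in[1/8,7/8]$. The choice of $n_0$ ensures $G\le1/400$ in every epoch.

If $\nu\le J^2\omega/L$, the epoch is a *peer epoch*, in which simultaneous sellers check one another. Otherwise it is an *audited epoch*, which can occur only for finite $H$. In an audited epoch put $N=4(H+\nu)$. Then

$$\eta:=\frac{K^2G^2N}{J}\le576\Big(\frac{K^2L}{J}+\frac{K^2L^2H}{J^3\omega}\Big)\le\frac{1152}{C_3}. \tag{2}$$

### B. Experience-trading Stage

An agent assigned to a leader is paid nothing, so honesty is a best response for her. Now consider a seller assigned to an arm $a$ with gap $g>0$ and count $n$. Her payment is a bet on other agents' reports.

Start from $M_0=m_a$ and count $n$. Apply (1) to the reports on $a$ from her period onward, in a fixed order, *omitting her own*. Stop when $|M_k-M_0|\ge\rho$ or the reports run out, and let $Z$ be the final displacement. She receives

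$$\frac{g}{v}\,Z\ \text{ if she reported }1,\qquad 0\ \text{ if she reported }0. \tag{3}$$

Table I gives the parameters $\rho$ and $v$. Its last column follows from $|Z|\le\rho+1/n$. For the last row, Lemma 3 below shows that $\rho\ge1/n$.

**TABLE I. Parameters of the bets.**

| Seller | $\rho$ | $v$ | Bound on absolute payment |
|---|---|---|---|
| In a start-up pair | $1/n$ | $1/(8n^3)$ | $16n^2$ |
| In any later batch of size $k\ge2$ | $\sqrt k/n$ | $k/(576n^2)$ | $1152\,gn/\sqrt k$ |
| Alone, where the next call is Audit$(a,\Gamma)$ | $\Gamma/J$ | $\rho^2/8$ | $16g/\rho$ |

### C. Detailed Algorithms

Each pair, batch or single seller below occupies one period.

**Algorithm 1: Audited Elimination**

1. *Start-up.* Assign pairs of sellers to each arm until its count is at least $n_0$. Declare all arms active.
2. For $\nu=2n_0,4n_0,\ldots$ with $\nu\le\nu_{\max}$, process each active arm $a$ with $n_a<\nu$ as follows.
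   - *Peer epoch.* While $n_a<\nu$ and $a$ passes the test, assign it a batch of $\min\{\omega,\nu/2\}$ sellers.
   - *Audited epoch.* If some count exceeds $N$, go to Step 3. Otherwise, while $n_a<\nu$ and $a$ passes the test, assign it a single seller. If any seller was assigned, call Audit$(a,2G)$.
   - Deactivate $a$ if its loop ended with a failed test.
3. Send all remaining agents to a leader, and request no more reports.

**Algorithm 2: Audit$(a,\Gamma)$, with $\rho=\Gamma/J$**

1. Toss a fair coin, and return on tails.
2. Fix $y=\max\{m_a,\ \max_jm_j-6\rho\}$. While the top rating exceeds $y$, assign a single seller to a leader. Return instead if that arm has already received $\lceil C_1K^2N^2\rho^2\rceil$ sellers in this step.
3. Assign sellers to $a$ until $m_a$ is at least $3\rho$ from its value at the start of this step, or at least $\lceil C_1\nu^2\rho^2\rceil$ sellers have been used.
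   - If $(\Gamma-\rho)/J\ge2/\nu$, use single sellers, and then call Audit$(a,\Gamma-\rho)$.
   - Otherwise use pairs, and then return.

Step 2 of an audit needs no payments, because it uses only leaders. It lowers the gap enough for Step 3 to collect new evidence about $a$.

### D. Theoretical Analysis

We first reduce honesty to a variance bound, then establish that bound, and finally estimate the regret.

For a given seller, let $Q_r$ be the law of play when she reports $r$ regardless of her observation and everyone else is honest. Here $\theta$ is drawn from the posterior at the start of her period. Write $\mathbb E_r$ for the corresponding expectation. Under $Q_r$ her report carries no information, so the rating that omits it is the true posterior mean.

**Lemma 1:** If $\mathbb E_1Z^2\ge v$, honesty is a best response under (3).

*Proof:* Suppose she pulls an arm other than $a$. By independence of the arms, $M$ remains a martingale conditional on her private reward. Either report then has expected payment zero, so her utility is at most $m_a+g$.

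Suppose she pulls $a$ and sees $X$. Given $\theta$, the continuation after a fixed report is independent of $X$. If she reports $1$, optional stopping gives

$$\mathbb E_1[Z\mathbf 1\{X=1\}]=\mathbb E_1[\theta_aZ]=\mathbb E_1[(M_0+Z)Z]=\mathbb E_1Z^2.$$

Since $\mathbb E_1Z=0$, we also have $\mathbb E_1[Z\mathbf 1\{X=0\}]=-\mathbb E_1Z^2$. Reporting $X$ is therefore optimal. It gives utility $m_a+(g/v)\mathbb E_1Z^2\ge m_a+g$. □

**Lemma 2:** Suppose a posterior mean starts in $[1/16,15/16]$ with count $n$ and is updated with $k\le n$ genuine samples. Each step has conditional variance at least $\sigma^2=1/(144n^2)$. For $x>0$, the probability that it never falls by $x$ from its starting value is at most $36(nx+1)/\sqrt k$.

*Proof:* The count at most doubles, so the mean stays in $[1/32,31/32]$. The variance bound follows from (1).

Put $z=\sigma\sqrt k$ and $d=x+1/n$. The claimed probability bound is $3d/z$, so we may assume $z\ge1/n$. Stop the displacement $U$ at the time $\tau$ when it leaves $(-x,z)$ or has made $k$ steps.

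The variable $U_\tau$ has mean zero and lies in $[-d,2z]$. Hence $\Pr(U_\tau\ge z)\le d/z$ and $\sigma^2\mathbb E\tau\le\mathbb EU_\tau^2\le2dz$. The probability of not leaving the interval is at most $\mathbb E\tau/k\le2d/z$. Adding the two probabilities proves the claim. □

**Lemma 3:** For every sequence of reports, an audit chain started by Algorithm 1 terminates and has the following properties.

1. Every call has $\rho\ge2/\nu$ and starts with $g_a\le\Gamma$. During and after its Step 3, $g_a\le\Gamma-\rho$.
2. The rating $m_a$ stays within $11G$ of $[1/8,7/8]$.
3. All counts stay at most $2N$, and $\nu/2\le n_a\le2\nu$.

*Proof:* Active arms have count at least $\nu/2$, so one report moves $m_a$ by at most $2/\nu\le G$. The first call therefore starts with $g_a\le2G$ and with $m_a$ within $G$ of $[1/8,7/8]$. It has $\rho=2G/J\ge2/\nu$ because $L\nu>J^2$. Later calls satisfy $\rho\ge2/\nu$ by construction. Since $\Gamma$ shrinks by the factor $1-1/J$ per call, the chain terminates.

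A completed Step 2 leaves a gap of at most $\Gamma-6\rho$, as $J\ge6$. Step 3 moves $m_a$ by at most $5\rho$, including the overshoot of a pair. This proves property 1 by induction.

Summing over the calls of the chain gives

$$\sum\rho\le2G,\qquad \sum\rho^2\le4G^2/J.$$

Arm $a$ is never assigned in Step 2, so its total movement is at most $10G$. This proves property 2.

By (2), each other arm gains at most $2C_1K^2N^2\sum\rho^2\le8C_1\eta N\le N$ reports. Arm $a$ gains at most $2C_1\nu^2\sum\rho^2\le8C_1\eta\nu\le\nu/2$. At the start of the chain all counts are at most $N$ and $n_a\le\nu$. This proves property 3. □

In particular, all audits fit within the horizon. For finite $H$, an audited epoch ends with at most $2KN\le T$ agents served. A peer epoch ends with at most $3K\nu/2\le T$ agents served.

**Lemma 4:** Every bet in Table I satisfies $\mathbb E_1Z^2\ge v$.

*Proof:* In a start-up pair, the partner supplies one step. Since $m_a(1-m_a)\ge1/(2n)$, its variance is at least $1/(8n^3)$.

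In a later batch, the rating lies in $[1/16,15/16]$, and the peers supply $k-1\le n$ steps. Either the bet stops during these steps with probability at least $1/2$, or it survives all of them with probability at least $1/2$. Lemma 2 gives

$$\mathbb E_1Z^2\ge\tfrac12\min\{\rho^2,(k-1)\sigma^2\}\ge k/(576n^2).$$

For a single seller, we show that $Q_1(|Z|\ge\rho)\ge1/8$. Condition on the history at the start of the next audit call, and suppose her bet has not yet stopped. The coin shows heads with probability $1/2$.

In Step 2, each arm $j$ above $y$ must fall by at most $6\rho$. Its rating is a true posterior mean under $Q_1$, and it lies in $[1/16,15/16]$ by Lemma 3. Apply Lemma 2 for the smaller of $n_j$ and the allowed number of steps. Using $n_0\le n_j\le2N$ and $N\rho\ge1$, the probability that $j$ fails to fall is at most

$$\max\Big\{\frac{468}{K\sqrt{C_1}},\ 36\Big(6\rho\sqrt{2N}+\frac1{\sqrt{n_0}}\Big)\Big\}\le\frac1{2K}.$$

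The last inequality uses $\rho\sqrt N\le2\sqrt\eta/K$. By a union bound, Step 2 completes with probability at least $1/2$.

For Step 3, let $k=\lceil C_1\nu^2\rho^2\rceil\le\nu/2$, and consider the next $k$ samples of $a$, whether or not all are requested. Her report was $1$, so $0\le m_a-M\le\rho$ throughout. In particular, $M$ starts this step in $[1/16,15/16]$. By Lemma 2, it falls by $2\rho$ along these samples with probability at least $1-180/\sqrt{C_1}\ge1/2$.

If Step 3 reaches that fall, the bet stops. If Step 3 ends earlier, then $m_a$ has moved by at least $3\rho$. In that case $M$ has moved by at least $2\rho$, and the bet also stops. Multiplying the three conditional probabilities gives $1/8$. □

**Theorem 1:** Let $T\ge Kn_0$. In both cases of Section III-A, Algorithm 1 with payments (3) is honest. The start-up uses at most $Kn_0$ agents, with stake at most $16n_0^2$. All later agents have stake $O(J)$. Moreover,

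$$R=O\big(Kn_0+\sqrt{KTL}\big)\quad\text{if }H\le T/(16K),$$

$$R=O\Big(Kn_0+\sqrt{KTL}+\frac{TL}{J\sqrt\omega}\Big)\quad\text{if }H=\infty.$$

*Proof:* Honesty follows from Lemmas 1 and 4.

*Stakes.* We apply Table I. In a peer epoch,

$$\frac{gn}{\sqrt k}\le\frac{12\sqrt{L\nu}}{\sqrt{\min\{\omega,\nu/2\}}}\le12\max\{J,\sqrt{2L}\}=O(J).$$

A single seller has $g\le\Gamma=J\rho$, so her stake is at most $16J$. A pair at the end of an audit has $g<2J/\nu$ and $n\le2\nu$, so its stake is $O(J)$.

*Good event.* Fix $\theta\in\Theta_H$. The prior contributes at most $1/\sqrt{n_a}$ to the error of a rating. By Hoeffding's inequality and a union bound, with probability at least $1-2/(KT)$,

$$|m_a-\theta_a|\le2\sqrt{L/n_a}\quad\text{for all arms at all times.} \tag{4}$$

The number $X$ of audit calls that pass the coin toss in one epoch is dominated by the number of heads before the $K$-th tail. Thus $\mathbb EX\le K$ and $\mathbb E(3/2)^X\le2^K$. Consequently $\Pr(X>2K+3L)\le e^{-L}$.

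The *good event* is that (4) holds and $X\le2K+3L\le J$ in every audited epoch. Its complement contributes $O(\log T)$ to the regret.

*No early exit.* On the good event, the audits of epoch $\nu'$ add to any arm at most

$$J\cdot2C_1K^2N^2(2G/J)^2=O\Big(\frac{C_1K^2L}{J}\Big(\frac{H^2}{\nu'}+\nu'\Big)\Big)$$

reports. Sum this over the doubling epochs $J^2\omega/L<\nu'\le\nu$. The choice of $J$ makes the total at most $H+\nu$. Every count is then at most $2H+5\nu/2\le N$, so the early exit to Step 3 is never taken.

*Elimination.* Put $\epsilon=G/4$. By (4), all active ratings in epoch $\nu$ are accurate to within $\epsilon$, so they lie in $[1/8,7/8]$. We claim inductively that a best arm stays active and that no inactive arm is a leader.

While this holds, the top rating is at most $\theta^*+\epsilon$. An arm that fails the test therefore has $\theta_a<\theta^*-2\epsilon$. From then on its rating is below $\theta^*-\epsilon$, and hence below the rating of a best arm. This proves the claim. It follows that every pull in epoch $\nu$ has regret at most $6\epsilon$, since it uses a leader or an arm that passed the test in that epoch.

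*Summation.* Outside audits, epoch $\nu$ has at most $K\nu$ pulls. They cost $O(K\sqrt{L\nu})$, which sums to $O(\sqrt{KTL})$.

An audit call uses $O(K^3N^2G^2/J^2)$ pulls. Since $\mathbb EX\le K$, the expected audit regret of an epoch on the good event is

$$O(K^4N^2G^3/J^2)=O(\eta^2/G)=O(\sqrt\nu).$$

This sums to $O(\sqrt T)$. Finally, all active counts exceed $\nu_{\max}/2$ when Step 3 begins, so that step costs $O(T\sqrt{L/\nu_{\max}})$. Adding the start-up completes the proof. □

## IV. Limits of Every Honest Market

### A. How Much Exploration a Stake Can Buy

The next theorem puts no restriction on how assignments or payments are computed. Its proof applies to arbitrary independent Beta priors.

**Theorem 2:** Consider an honest market with stake $b>0$ after start-up $T_0$. Suppose arm $a$ is assigned at a reachable ledger where at least $T_0$ agents have been served. Then every arm $j$ satisfies

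$$m_j-m_a\le\frac{8b\sqrt{\omega\ln T}}{n_a}+\sqrt{\frac b{n_j}}. \tag{5}$$

*Proof:* Fix $a\ne j$ and put $w=\sqrt{\omega\ln T}\ge1$. Suppose (5) is violated. Among the violating ledgers, choose one at which the most agents have been served. Every later assignment of $a$ then satisfies (5). Below, unprimed counts and ratings refer to the chosen ledger.

The agent assigned to $a$ must be a seller, since otherwise she could switch to $j$ without affecting her payment.

*Step 1: Deterring forgery requires the rating to fall later.* Let $W_r(\theta)$ be her expected payment after report $r$, given $\theta$. She could pull $j$ and report an independent Bernoulli$(m_a)$ bit. Comparing this with honesty gives

$$m_j-m_a\le\mathbb E\big[(\theta_a-m_a)(W_1(\theta)-W_0(\theta))\big].$$

If $\theta_a$ is known, the right side is zero and we already have a contradiction.

Otherwise let $M$ be the final rating of $a$ with her report omitted. Under $Q_r$, it is the posterior mean of $\theta_a$ given the final ledger, and $\mathbb E_rM=m_a$. Her payment is a function of that ledger, so

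$$\big|\mathbb E[(\theta_a-m_a)W_r(\theta)]\big|\le b\,\mathbb E_r|M-m_a|=2b\,\mathbb E_r(m_a-M)^+.$$

Therefore

$$m_j-m_a\le4b\max_r\mathbb E_r(m_a-M)^+. \tag{6}$$

*Step 2: The rating can fall only as far as its rival allows.* Fix $r$. Every finite report sequence has positive probability under honest play, so the ledgers arising under $Q_r$ are reachable.

Let $Y$ be the process obtained by subtracting $\sqrt{b/\text{count}}$ from the rating of $j$. Put $D=Y_0-\inf Y\ge0$. If $a$ is assigned in a later period, its rating $m_a'$ at the start of that period satisfies

$$m_a'\ge Y_0-D-8bw/n_a>m_a-D.$$

The first inequality is (5), together with the fact that counts never decrease. The second is the violation at the chosen ledger.

Consider the last period with a report on $a$, which may be the present one. At its start, omitting her report changes the rating by at most $1/n_a$. Let $V\ge0$ be the largest fall, within a single period, of the rating that omits her report. Then

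$$(m_a-M)^+\le D+1/n_a+V. \tag{7}$$

*Step 3: Both falls are small in expectation.* By (1) and Hoeffding's lemma, the fall in one period is sub-Gaussian with variance proxy $\omega/(4n_a^2)$. There are at most $T$ periods, so

$$\mathbb E_rV\le\frac{\sqrt{\omega\ln(T+1)/2}}{n_a}\le\frac w{n_a}.$$

If $j$ is known, then $D=0$. Otherwise write $n=n_j$, let $m_j(k)$ be its rating at count $k$, and put $\lambda=4\sqrt{bn}$. By Hoeffding's lemma,

$$\exp\Big\{\lambda\big(m_j(n)-m_j(k)\big)-\frac{\lambda^2}{8}\Big(\frac1n-\frac1k\Big)\Big\}$$

is a supermartingale starting at $1$. It is at least $\exp\{\lambda(Y_0-Y)\}$, because

$$\frac\lambda8\Big(\frac1n-\frac1k\Big)\le\sqrt{\frac bn}-\sqrt{\frac bk}.$$

Ville's maximal inequality gives $Q_r(D>x)\le e^{-\lambda x}$. Hence $\mathbb E_rD\le1/(4\sqrt{bn_j})$.

Substituting these bounds into (7) and then (6) yields exactly (5), a contradiction. □

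### B. Regret Lower Bounds

**Theorem 3:** There are absolute constants $c,C>0$ with the following property. Consider an honest market with stake $b\ge1$ after start-up $T_0$, and put $u=\lceil10^5(T_0+b^2\omega\ln T)\rceil$.

(a) If $H\ge bu$, including $H=\infty$, then $R\ge cT/\sqrt u$.

(b) If $H=2$, then $R\ge cTe^{-Cb}/\sqrt u$.

*Proof:* Let the reports on each arm be read from an i.i.d. tape. Let $P$ be the law with $\theta_1=\theta_2=1/2$ and all other means equal to $1/4$. Write $S_k$ for the sum of the first $k$ entries of tape 2, minus $k/2$. We use three observations.

*Change of measure.* Suppose an event $E$ involves only the coins, the other tapes, and the first $n$ entries of tape 2. For $p\in[1/4,3/4]$ and $q\in[0,1]$, Cauchy–Schwarz gives

$$P_{\theta_2=p}(E)\ge P_{\theta_2=q}(E)^2\,e^{-6n(p-q)^2}. \tag{8}$$

Indeed, the likelihood ratio has second moment $\big(1+(p-q)^2/(p(1-p))\big)^n$.

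*Few reports imply large regret.* Suppose $n\ge16$ and, on such an event $E$, at most $n$ entries of tape 2 are read. Split $E$ according to whether arm 2 is assigned at least $T/2$ times. Both parts involve only the same variables as $E$, and one has probability at least $P(E)/2$.

If that part has at least $T/2$ assignments to arm 2, lower $\theta_2$ by $1/\sqrt n$. Otherwise raise it by $1/\sqrt n$. The regret on that part is then at least $T/(2\sqrt n)$. By (8),

$$R\ge\frac{e^{-6}}8\,P(E)^2\,\frac T{\sqrt n}. \tag{9}$$

*A sustained dip.* For $\sqrt u\le x\le u/6$,

$$P(S_k\le-x\text{ for all }u\le k\le2u)\ge\tfrac34e^{-108x^2/u}. \tag{10}$$

To see this, take $q=1/2-3x/u$. Under this mean, Kolmogorov's inequality gives the event probability at least $7/8$. Now apply (8).

We also use the Hájek–Rényi inequality. For a sum $U_k$ of independent centered variables with variances at most $1/4$, and nonincreasing weights $c_k>0$, it gives $\Pr(\sup_kc_k|U_k|\ge y)\le\sum_kc_k^2/(4y^2)$.

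*(a)* With $c_k=1/(H+k)$, the rating of arm 1 stays at least $1/2-1/\sqrt H$ along its whole tape with probability at least $3/4$. For $H=\infty$ this is automatic. Intersect this event with the independent event (10) for $x=31\sqrt u$. The intersection $E$ has probability bounded below by an absolute constant.

On $E$, whenever arm 2 has between $u$ and $2u$ reports,

$$m_1-m_2\ge\frac{31}{3\sqrt u}-\frac1{\sqrt u}>\frac9{\sqrt u}.$$

At such a ledger at least $T_0$ agents have been served, and the right side of (5) is at most $9/\sqrt u$. Arm 2 therefore cannot be assigned. A period adds at most $\omega\le u$ reports, so at most $2u$ entries are ever read. Apply (9).

*(b)* After exchanging arms 1 and 2 if necessary, the following event has probability at least $1/2$: arm 2 does not reach $u$ reports in an earlier period than arm 1. This event involves only the first $u$ entries of tape 2, besides the coins and other tapes.

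We impose two further conditions.

- Along tape 1, the rating is at least $1/2-2/\sqrt u$ from $u$ reports onward. With $c_k=1/\max\{k,u\}$, this fails with probability at most $1/8$.
- $S_u\le2\sqrt u$. By Chebyshev's inequality, this fails with probability at most $1/16$.

All three conditions hold with probability at least $1/4$. Independently, apply (10) to the entries of tape 2 after the first $u$, with $x=50\sqrt{bu}$. The resulting event $E$ has probability at least $c'e^{-C'b}$ for absolute constants $c',C'$.

On $E$, whenever arm 2 has between $2u$ and $3u$ reports, we have $n_1\ge u$ and $m_2\le1/2-12\sqrt{b/u}$. Hence $m_1-m_2\ge10\sqrt{b/u}$, while (5) permits at most $9\sqrt{b/u}$. At most $3u$ entries are read, and (9) completes the proof. □

### C. Consequences and Scope

**Corollary 1:** Fix $K$, let $2\le\omega\le T^{0.9}$, and allow a polylogarithmic start-up. The least stake $b\ge1$ that permits an honest market with $R=\widetilde O(\sqrt T)$ has the following order.

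| Prior knowledge | Necessary and sufficient stake |
|---|---|
| All arms new, $H=2$ | $\Theta(\log T)$ |
| Head start $H\le T/(16K)$ | $\widetilde\Theta\big(1+(H/\omega)^{1/3}\big)$ |
| One arm known, $H=\infty$ | $\widetilde\Theta\big(\sqrt{T/\omega}\big)$ |

*Proof:* Theorem 1 gives sufficiency, with $J=\sqrt{TL/\omega}$ in the last row.

For necessity, note that $u=\widetilde O(b^2\omega)$. In the first row, Theorem 3(b) gives $R=\widetilde\Omega(T^{0.55}e^{-Cb}/b)$, which forces $b=\Omega(\log T)$. In the other rows, Theorem 3(a) forces $H<bu$ or $u=\widetilde\Omega(T)$. These alternatives give $b=\widetilde\Omega((H/\omega)^{1/3})$ and $b=\widetilde\Omega(\sqrt{T/\omega})$, respectively. The second implies the first when $H\le T$, and only the second is possible when $H=\infty$. □

The choice of learning algorithm matters even when all arms are new. Consider a decision typical of UCB and T-UCB: pulling an arm with gap of order $T^{-1/3}$ and count of order $T^{2/3}\ln T$, while the leader has count of order $T$. For fixed $\omega$, Theorem 2 permits this only if $b=\Omega(T^{1/3})$. Algorithm 1 needs only $O(\log T)$ after its start-up.

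The lower bounds also cover agents with a budget of several pulls, as in [1]. Suppose each agent makes at most $B$ pulls and all are reported. She can forge one report and otherwise act honestly. Her other rewards are then functions of the ledger, so Theorems 2 and 3 hold with $b+B$ in place of $b$. Theorem 1 is proved only for agents who pull once.

The results concern exact honest equilibria, worst-case stakes and a public ledger. Honesty need not be the only equilibrium of Algorithm 1, and sellers assigned to leaders are indifferent between reports. We do not claim the optimal dependence on $K$, or matching bounds for $T/(16K)<H<\infty$.

## V. Related Work

We first review incentives in bandits. Gao et al. [1] introduced experience transactions among budgeted agents. Frazier et al. [3] and Wang and Huang [4] pay myopic agents who see the full history, with pulls and rewards observed by the principal. Liu et al. [8] allow compensation to bias feedback through a prescribed drift. Recent work studies cooperative-game payouts [9], purchases of information [10], and equilibrium sharing with verifiable observations [5]. A different approach obtains exploration by withholding the history [11], [12], and our lower bounds do not apply to it.

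Banihashem et al. [13] show that agents with bounded optimism fail to learn, with a probability that decays exponentially in their optimism parameter. The unlucky-tape argument in Theorem 3 is in that spirit. In their model the bound on optimism is a behavioral assumption. Here it follows from incentives and has the different form (5).

We next review the elicitation of unverifiable data. Scoring one report against others, including later ones, is due to Miller, Resnick and Zeckhauser [6]. They also discuss scaling payments to induce effort and grouping the last raters to prevent unravelling. Our bet (3) and the final pairs of an audit use these ideas. Jurca and Faltings [14] minimize payments for honest feedback, and Li et al. [15] optimize bounded scoring rules for effort. Step 1 of Theorem 2 is an inequality of that kind.

Rahman [16] studies incentives for monitors, Chen et al. [17] deter fabrication in collaborative mean estimation, and Srinivasan et al. [18] settle prediction markets against later reports. The additional difficulty in our setting is that the checking evidence must itself be produced by incentivized exploration under the same bounded stake. To our knowledge, the limit (5), the audit chain and the resulting stake thresholds are new.

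## VI. Conclusion

We studied markets in which bandit experience can be forged by the agents who trade it. A stake $b$ supports exploration of an arm only up to a gap of about $b\sqrt\omega/n_a+\sqrt{b/n_j}$ against each rival $j$. Peer checks attain the first term, and audit chains attain the second. As a result, logarithmic stakes sustain near-optimal learning when all arms start out equally uncertain, while a well-established incumbent makes polynomial stakes necessary.
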